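\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OO}{\mathcal{O}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{cor}[definition]{Corollary}

\begin{document}

\title{\bf Sharp Mixing Times of Logit Dynamics:\\ The OR Game, Dominant Strategies,\\ and Symmetric Two-Strategy Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In logit dynamics the players of a game revise their strategies one at a time, with a bias towards high payoffs that is governed by an inverse noise $\beta$. Auletta, Ferraioli, Pasquale, and Persiano bounded the mixing time of this process for the $n$-player OR and XOR games, leaving gaps polynomial in $n$.

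We find the mixing time of both games up to a factor $1+o(1)$ as $n\to\infty$, uniformly in $\beta$. For the OR game its order is $n\log n+\min\{e^\beta,2^n\}$, and there is cutoff exactly when $e^\beta=o(n\log n)$.

We then treat two classes that contain the OR game. Among all games in which every player has at most $q$ strategies, one of them dominant, the $q$-strategy OR game with large $\beta$ has exactly the largest mixing time, which is $\Theta(q^{n-1})$. For every symmetric two-strategy game and every $\beta$, we give an explicit formula that equals the mixing time up to universal constant factors, with no regularity assumption on the payoffs.
\end{abstract}

\section{Introduction}
An equilibrium is a useful prediction for a system of selfish agents only if the agents reach it in reasonable time. The \emph{logit dynamics} of Blume~\cite{blume} is a setting in which this requirement can be made precise. The agents respond to one another with errors, which become rarer as a parameter $\beta\geq0$ grows. The resulting Markov chain has a single stationary distribution, and its \emph{mixing time} $\tm$ says how long one must wait before that distribution describes the system.

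Auletta, Ferraioli, Pasquale, and Persiano~\cite{afpp} began the study of this quantity. Their principal theorem is about the \emph{OR game}, in which $n$ players choose bits and everybody pays the OR of the bits. By a weighted path coupling they prove that $\tm$ is $\OO(n\log n)$ for $\beta<(1-\eps)\log n$, is $\OO(n^{c+3}\log n)$ for $\beta\leq c\log n$, and is $\OO(n^{5/2}2^n)$ for all $\beta$. Their lower bound is $\Omega(\min\{e^\beta,2^n\})$. For the \emph{XOR game} they place $\tm$ between $\Omega(e^\beta)$ and $\OO(n^3e^\beta)$. These results raise three questions:
\begin{itemize}
\item What are the true mixing times of the two games?
\item The OR game has dominant strategies. Can a game with this property be slower?
\item Both games are symmetric. Can the mixing time of any symmetric two-strategy game be read off its payoffs?
\end{itemize}
This paper answers all three.

\smallskip\noindent{\bf Related Work and Our Results.}
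The closest earlier results come from game theory and from the study of mean-field spin systems.

\smallskip\noindent{\em Bounds for classes of games.}
Auletta, Ferraioli, Pasquale, Penna, and Persiano~\cite{afppp} bound the relaxation time of every potential game. For the OR and XOR games their bound yields $\tm=\OO(n(n+\beta)e^\beta)$. For games with dominant strategies and at most $q$ strategies per player, they bound $\tm$ by $q^n$ up to a factor polynomial in $n$, and they exhibit a game with $\tm=\Omega(q^{n-1})$ for large $\beta$. The idea that a widely spread distribution can act as a single metastable state, which guides our analysis of the OR game for large $\beta$, appears in~\cite{meta}.

\smallskip\noindent{\em Mean-field models and birth-and-death chains.}
In a symmetric two-strategy game the number of players using strategy $1$, which we call the \emph{level}, is a birth-and-death chain. The mixing time of a lazy birth-and-death chain has the order of the largest expected hitting time of its median; see Ding, Lubetzky, and Peres~\cite{dlpbd} and Chen and Saloff-Coste~\cite{csc}. The chain on profiles must also forget \emph{which} players use strategy $1$. This further step was carried out for the Curie--Weiss model in~\cite{llp,dlpcw}, and by Jonasson~\cite{jonasson} for mean-field models with a smooth drift and a unique nondegenerate attracting point. In those models the level and the profile mix on the same time scale. For arbitrary payoffs this is false (Corollary~\ref{cor:balance}).

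\smallskip\noindent{\em Our work.}
We prove the following results.
\begin{itemize}
\item For the OR game and fixed $\eps\in(0,1/2)$, as $n\to\infty$ and uniformly in $\beta\geq0$,
$$
\tm(\eps)=(1+o(1))\left(\frac12n\log n+\frac{1}{e^{-\beta}+2^{-n}}\,\log\frac{\max\{p,1-p\}}{\eps}\right),
\qquad p=\frac{e^\beta}{e^\beta+2^n-1}
$$
(Theorem~\ref{thm:or}). For example, at $\beta=c\log n$ with $c>1$ the bound $\OO(n^{c+3}\log n)$ becomes $\Theta(n^c)$. For the XOR game and fixed $\eps\in(0,1)$ we obtain $\tm(\eps)=(\frac12+o(1))\cosh^2(\beta/2)\,n\log n$, again uniformly in $\beta$ (Theorem~\ref{thm:xor}).
\item Let $n,q\geq2$, and consider all $\beta$ and all $n$-player games in which each player has at most $q$ strategies, one of them dominant. No symmetry and no potential is assumed. The largest value of $\tm(\eps)$ is attained by the $q$-strategy OR game, and for $\eps\leq1/2$ it is $(1+\OO(1/n))\frac{q^n}{q-1}\log\frac1\eps$ (Theorem~\ref{thm:dom}). This closes the gap in~\cite{afppp}.
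\item For every symmetric two-strategy game with $n\geq2$ players and every $\beta$, the mixing time is within universal constant factors of an explicit quantity $T+S$ (Theorems~\ref{thm:lb} and~\ref{thm:ub}). The term $T$ is the known one for the level. The term $S$ is new, and measures the time needed to reshuffle the players. The result covers all the potential games analyzed in~\cite{afpp}, and the Glauber dynamics of every positive exchangeable measure on $\{0,1\}^n$.
\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:markov} collects the standard facts that we use and Section~\ref{sec:model} defines the dynamics. Sections~\ref{sec:or} and~\ref{sec:xor} deal with the OR and XOR games, Section~\ref{sec:dom} with dominant strategies, and Section~\ref{sec:sym} with symmetric games. Section~\ref{sec:concl} lists some open problems.

\smallskip\noindent{\em Notation.}
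Logarithms are natural, and $t_n=\frac12n\log n$. The level of $\x\in\{0,1\}^n$ is its number of ones, $|\x|$. The profile $(\x_{-i},y)$ agrees with $\x$ except that player $i$ plays $y$. The point mass at $\x$ is $\delta_\x$ and the uniform distribution on $\{0,1\}^n$ is $U$. For a signed measure $v$ we put $\|v\|=\frac12\sum_x|v(x)|$. Multiplication by a stochastic matrix does not increase this norm.

\section{Markov chain tools and notation}\label{sec:markov}
Everything in this section is standard; see~\cite{lpw} and~\cite[Chapters 2, 3, and 5]{af}. For an irreducible aperiodic matrix $P$ with stationary distribution $\pi$, let
$$
d(t)=\max_x\|P^t(x,\cdot)-\pi\|,\qquad \tm(\eps)=\min\{t:d(t)\leq\eps\},\qquad \tm=\tm(1/4).
$$
The function $d$ is nonincreasing, and $\tm(\eps)\leq\lceil\log_2(1/\eps)\rceil\tm$. A sequence of chains has \emph{cutoff} if $\tm(\eps)/\tm(\eps')\to1$ for all $\eps,\eps'\in(0,1)$. If copies of the chain from any two starting states can be coupled so that they differ at time $t$ with probability at most $\eps$, then $d(t)\leq\eps$.

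\paragraph{Birth-and-death chains.}
Let $(K_t)$ be an irreducible aperiodic birth-and-death chain on $\{0,\dots,n\}$, with matrix $Q$ and stationary distribution $\nu$. Put $\tau_k=\min\{t\geq0:K_t=k\}$. \emph{Edge} $k$ joins $k-1$ and $k$, and its conductance is $c_k=\nu(k)Q(k,k-1)$. We write $R(i,j)$ for the sum of $1/c_k$ over the edges between $i$ and $j$.

\begin{lemma}[Birth-and-death identities]\label{lem:bd}\leavevmode
\begin{enumerate}
\item[(a)] $\EE_k\tau_{k-1}=\nu([k,n])/c_k$ and $\EE_{k-1}\tau_k=\nu([0,k-1])/c_k$. Hence a round trip from $i$ to $j$ and back has mean duration $R(i,j)$.
\item[(b)] For $i<j$ and $i\leq k\leq j$, $\PP_k(\tau_j<\tau_i)=R(i,k)/R(i,j)$. For any $i\neq j$, the chain started at $i$ reaches $j$ before its next visit to $i$ with probability $1/(\nu(i)R(i,j))$.
\item[(c)] $\sum_{t\geq0}(Q^t(i,i)-\nu(i))=\nu(i)\,\EE_\nu\tau_i$.
\item[(d)] If $K_0=i$ and $\zeta$ is a stopping time of finite mean with $K_\zeta=i$, then the expected number of times $t<\zeta$ with $K_t=k$ is $\nu(k)\,\EE\zeta$.
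\end{enumerate}
\end{lemma}

\section{The model}\label{sec:model}
A game has $n\geq2$ players. Player $i$ has a finite strategy set $\Omega_i$ and a utility $u_i:\Omega_1\times\dots\times\Omega_n\to\mathbb{R}$.

\begin{definition}[Logit dynamics~\cite{blume}]
Let $\beta\geq0$. In one step from the profile $\x$, a uniformly random player $i$ is selected, and she replaces her strategy by $y\in\Omega_i$ with probability
$$
\sigma_i(y\mid\x)=\frac{e^{\beta u_i(\x_{-i},y)}}{\sum_{z\in\Omega_i}e^{\beta u_i(\x_{-i},z)}}\,.
$$
We denote the chain by $(X_t)$, its matrix by $P$, and its stationary distribution by $\pi$.
\end{definition}

The law $\sigma_i(\cdot\mid\x)$ depends only on $\x_{-i}$. A function $\Phi$ is a \emph{potential} if, for each $i$, the difference $u_i-\Phi$ does not depend on $x_i$. In that case $\pi$ is proportional to $e^{\beta\Phi}$, and an update resamples one coordinate from its conditional law under $\pi$. So $P$ is an average of $n$ orthogonal projections of $L^2(\pi)$; it is reversible and its eigenvalues are nonnegative (see also~\cite{afppp}).

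\subsection{A simple example: walks on the hypercube}
With strategies $\{0,1\}$ and $\beta=0$, the dynamics is the lazy random walk on $\{0,1\}^n$. Let $W$ be its matrix, and let $V$ be the matrix of the walk that flips a uniformly random coordinate at every step. Their behavior is classical~\cite{dgm,lpw}. We need it in the following form.

\begin{lemma}\label{lem:cube}
For every $\eta>0$ there is $C$ such that the following holds for all large $n$, with $B=\{\y:n-2|\y|\geq2\sqrt{n/\eta}\}$. We have $\zero\in B$ and $U(B)\leq\eta/4$. Moreover:
\begin{enumerate}
\item[(a)] If $s\geq t_n+Cn$, then $\|W^s(\x,\cdot)-U\|\leq\eta$ for all $\x$. If $s\leq t_n-Cn$ and $|\x|\leq1$, then $W^s(\x,B)\geq1-\eta$.
\item[(b)] If $s\geq t_n/2+Cn$, then $V^s(\x,\cdot)$ is within $\eta$ of the uniform distribution on the profiles whose level has the parity of $|\x|+s$. If $s\leq t_n/2-Cn$, then $V^s(\zero,B)\geq1-\eta$.
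\end{enumerate}
\end{lemma}
\begin{proof}
A product of $j$ distinct signs $1-2y_i$ is an eigenfunction of $W$ with eigenvalue $1-j/n$, and of $V$ with eigenvalue $1-2j/n$. By Cauchy--Schwarz and Parseval, four times the squared distances in (a) and (b) are at most, respectively,
$$
\sum_{j=1}^n\binom nj\Big(1-\frac jn\Big)^{2s}\leq e^{ne^{-2s/n}}-1
\quad\text{and}\quad
\frac12\sum_{j=1}^{n-1}\binom nj\Big(1-\frac{2j}n\Big)^{2s}\leq e^{ne^{-4s/n}}-1 .
$$
This gives the first claims of (a) and (b). Under $W^s(\x,\cdot)$ with $|\x|\leq1$, the statistic $n-2|\y|$ has mean at least $(n-2)(1-1/n)^s$. For $n\geq4$ its variance is at most
$$
n+\big((n-2|\x|)^2-n\big)\big((1-2/n)^s-(1-1/n)^{2s}\big)\leq n .
$$
The same holds for $V$ with $1/n$ and $2/n$ doubled. In the stated ranges of $s$ the mean is at least $(1-o(1))e^C\sqrt n$. Under $U$ the mean is $0$ and the variance is $n$. Chebyshev's inequality gives the remaining claims when $C$ is large.
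\end{proof}

\section{The OR game}\label{sec:or}
In the OR game the strategies are $0$ and $1$, and every player has utility $0$ at $\zero$ and $-1$ elsewhere. This common utility is a potential. Set
$$
p=\pi(\zero)=\frac{e^\beta}{e^\beta+2^n-1},\qquad \kappa=\max\{p,1-p\},\qquad \theta=\frac1{e^{-\beta}+2^{-n}}\,.
$$
The chain leaves $\zero$ at a rate of about $e^{-\beta}$, finds it at a rate of about $2^{-n}$, and otherwise moves like the lazy walk. The next theorem shows that the two sources of delay add up.

\begin{theorem}[Mixing time]\label{thm:or}
For every $\eps\in(0,1/2)$ and $\eta>0$ there are $C$ and $n_0$ such that, for all $n\geq n_0$ and all $\beta\geq0$, the logit dynamics for the OR game satisfies
$$
\Big|\,\tm(\eps)-\frac12n\log n-\theta\log\frac\kappa\eps\,\Big|\leq\eta\theta+Cn .
$$
In the range $e^\beta\leq n^3$ the same holds for every $\eps\in(0,1)$.
\end{theorem}
\begin{proof}
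All $o(1)$ terms refer to $n\to\infty$ and are uniform in $\beta$. Lemma~\ref{lem:escape} below gives
\begin{equation}\label{eq:close}
\|P^s(\x,\cdot)-W^s(\x,\cdot)\|=o(1)\qquad\text{uniformly in }\x\neq\zero\text{ and }s\leq n^4 .
\end{equation}
For the chain started at $\zero$, let $G$ be the first time it is elsewhere. Then $|X_G|=1$, and for real $s\geq0$
$$
\PP(G>s)=e^{-\lfloor s\rfloor/\theta'},\qquad\text{where }\theta'=\frac1{\log(1+e^{-\beta})}\in[e^\beta,e^\beta+1].
$$

\noindent\underline{Case $e^\beta\leq n^3$}:
Here $\|\pi-U\|=o(1)$, $\kappa=1-o(1)$, and $\theta'=(1+o(1))\theta+\OO(1)$. Fix $\eta'>0$ with $2\eta'<\eps<1-3\eta'$, and take $C$ and $B$ from Lemma~\ref{lem:cube} for $\eta'$. We claim that for large $n$ and $t\leq n^4$,
\begin{equation}\label{eq:sandwich}
\PP(G>t-t_n+Cn)-3\eta'\leq d(t)\leq\PP(G>t-t_n-Cn)+2\eta'.
\end{equation}
The upper bound is trivial if $t<t_n+Cn$. Otherwise, by~\eqref{eq:close} and Lemma~\ref{lem:cube}(a), the law of $X_t$ is within $\eta'+o(1)$ of $\pi$ when $X_0\neq\zero$. The same is true when $X_0=\zero$, conditionally on any value $G\leq t-t_n-Cn$. This proves the upper bound.

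For the lower bound, start at $\zero$ and condition on a value $G>t-t_n+Cn$. If $G>t$ then $X_t=\zero\in B$. If $G\leq t$, then fewer than $t_n-Cn$ steps separate $X_t$ from the profile $X_G$ of level $1$, so $X_t\in B$ with probability at least $1-\eta'-o(1)$. Since $\pi(B)\leq\eta'/4+o(1)$, the claim follows.

For large $n$ the relevant times are below $n^4$, and~\eqref{eq:sandwich} yields
$$
t_n-Cn+\theta'\log\frac1{\eps+3\eta'}\leq\tm(\eps)\leq t_n+Cn+\theta'\log\frac1{\eps-2\eta'}+2 .
$$
It remains to choose $\eta'$ small in terms of $\eps$ and $\eta$, and to enlarge $C$.

\smallskip\noindent\underline{Case $e^\beta>n^3$}:
Now $\theta\geq n^3/2$ for large $n$. Let $\ell=n^2$, let $U'$ be uniform on the profiles other than $\zero$, and let $v=\delta_\zero-U'$. Then $\|v\|=1$ and
\begin{equation}\label{eq:v}
\delta_\zero-\pi=(1-p)v,\qquad U'-\pi=-pv .
\end{equation}
By~\eqref{eq:close} and Lemma~\ref{lem:cube}(a),
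\begin{equation}\label{eq:flat}
\|P^s(\x,\cdot)-U'\|=o(1)\qquad\text{uniformly in }\x\neq\zero\text{ and }n^{3/2}\leq s\leq\ell .
\end{equation}
Put $\alpha=\PP(G\leq\ell)=(1+o(1))\ell e^{-\beta}$. We have $\PP(\ell-n^{3/2}<G\leq\ell)\leq(n^{3/2}+1)e^{-\beta}=o(\alpha)$. Conditioning on $G$ and using~\eqref{eq:flat}, we get
$$
\|\delta_\zero P^\ell-\delta_\zero+\alpha v\|=o(\alpha).
$$
Because $\pi$ is stationary, \eqref{eq:v} gives $\delta_\zero P^\ell-\delta_\zero=(1-p)(vP^\ell-v)$. Therefore
$$
\|vP^\ell-(1-\gamma)v\|=o(\gamma),\qquad\text{where }\gamma=\frac\alpha{1-p}=(1+o(1))\frac\ell\theta=o(1).
$$
Iterating, we obtain for all $r\geq0$
$$
\|vP^{r\ell}-(1-\gamma)^rv\|\leq o(\gamma)\sum_{i<r}(1-\gamma)^i=o(1).
$$
By~\eqref{eq:v} and~\eqref{eq:flat}, for $r\geq1$ the distance to $\pi$ at time $r\ell$ is $(1-p)(1-\gamma)^r+o(1)$ from $\zero$, and $p(1-\gamma)^{r-1}+o(1)$ from every other profile. So $d(r\ell)=\kappa(1-\gamma)^r+o(1)$, uniformly in $r\geq1$. Since $d$ is nonincreasing and $\kappa\geq1/2>\eps$, it follows that $\tm(\eps)=(1+o(1))\theta\log(\kappa/\eps)$. Finally, $t_n=o(\theta)$ in this case.
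\end{proof}

\begin{cor}
For the OR game, $\tm=\Theta(n\log n+\min\{e^\beta,2^n\})$ as $n\to\infty$, uniformly in $\beta$. Along a sequence $\beta=\beta_n$ there is cutoff if and only if $e^{\beta_n}=o(n\log n)$.
\end{cor}
\begin{proof}
The first claim holds because $\theta$ is within a factor $2$ of $\min\{e^\beta,2^n\}$ and $2\leq4\kappa\leq4$. If $e^{\beta_n}=o(n\log n)$, then $\tm(\eps)=(1+o(1))t_n$ for all $\eps\in(0,1)$. Otherwise $\theta=\Omega(n\log n)$ along a subsequence. On it, $\tm(1/8)-\tm(1/4)=(\log2+o(1))\theta=\Omega(\tm)$.
\end{proof}

\subsection{A technical lemma}
It remains to show that a chain started away from $\zero$ hardly feels the payoffs for a long time.

\begin{lemma}\label{lem:escape}
For the OR game, every $\beta\geq0$, every $\x\neq\zero$, and every $t$,
$$
\|P^t(\x,\cdot)-W^t(\x,\cdot)\|\leq\frac8n+\frac t{2^n}\,.
$$
\end{lemma}
\begin{proof}
The distance $\|P(\y,\cdot)-W(\y,\cdot)\|$ is at most $1/2$ for $\y=\zero$, at most $1/(2n)$ for $|\y|=1$, and zero otherwise. In each case it is at most $W(\y,\zero)$. The identity $W^t-P^t=\sum_{s<t}W^s(W-P)P^{t-1-s}$ thus bounds the left-hand side by $\sum_{s=1}^tW^s(\x,\zero)$.

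Fix $i$ with $x_i=1$, and let $H_s$ be the number of distinct players selected in the first $s$ steps. For the lazy walk to be at $\zero$, player $i$ must be one of them, and each of them must have chosen $0$ at her last update. Hence $W^s(\x,\zero)\leq\EE[(H_s/n)2^{-H_s}]$. For $1\leq h<n$, the expected number of times $s$ with $H_s=h$ is $n/(n-h)\leq h+1$. So the sum is at most $\frac1n\sum_{h\geq1}h(h+1)2^{-h}+t2^{-n}=8/n+t2^{-n}$.
\end{proof}

\section{The XOR game}\label{sec:xor}
In the XOR game every player has utility $0$ when $|\x|$ is even and $-1$ when $|\x|$ is odd. Here the effect of $\beta$ is multiplicative, and cutoff persists for all $\beta$.

\begin{theorem}[Mixing time]\label{thm:xor}
For every $\eps\in(0,1)$ there are $C$ and $n_0$ such that, for all $n\geq n_0$ and all $\beta\geq0$, the logit dynamics for the XOR game satisfies
$$
\Big|\frac{\tm(\eps)}{\cosh^2(\beta/2)}-\frac12n\log n\Big|\leq Cn .
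$$
\end{theorem}
\begin{proof}
Let $a=1/(1+e^\beta)$ and $\lambda=\cosh^2(\beta/2)$, so that $2a(1-a)=1/(2\lambda)$. Whatever the current profile and the selected player, the next level is odd with probability $a$. Hence the parities of $|X_1|,|X_2|,\dots$ are i.i.d., and they are independent of the selected players. A selected player flips her bit exactly when the parity changes. Given the parities, $X_t$ therefore has law $V^{J_t}(X_0,\cdot)$, where $J_t$ counts the parity changes up to time $t$.

The variable $J_t$ is a sum of indicators, any two of which are independent unless they are consecutive. Thus $\EE J_t=t/(2\lambda)+\OO(1)$ and $\Var\,J_t\leq3\,\EE J_t$. Take $\eta<\frac13\min\{\eps,1-\eps\}$, take $C$ and $B$ from Lemma~\ref{lem:cube}, and put $t^\pm=\lfloor\lambda(t_n\pm(2C+2)n)\rfloor$. By Chebyshev's inequality, with probability $1-o(1)$ uniformly in $\beta$,
$$
J_{t^+}\geq t_n/2+Cn\qquad\text{and}\qquad J_{t^-}\leq t_n/2-Cn .
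$$
The distribution $\pi$ is the mixture of the uniform laws on odd and on even profiles, with weights $a$ and $1-a$. Lemma~\ref{lem:cube}(b) now gives $d(t^+)\leq\eta+o(1)<\eps$. It also gives $P^{t^-}(\zero,B)\geq1-\eta-o(1)$, while $\pi(B)\leq2U(B)\leq\eta$. Hence $d(t^-)>\eps$ for large $n$.
\end{proof}

\section{Games with dominant strategies}\label{sec:dom}
Let $\mathcal D(n,q)$ be the class of $n$-player games in which each player has at most $q$ strategies, and one of them, named $0$, is \emph{dominant}: $u_i(\x_{-i},0)\geq u_i(\x)$ for all $\x$. The class contains the \emph{$q$-strategy OR game}, with strategies $\{0,\dots,q-1\}$ and common utility $0$ at $\zero$ and $-1$ elsewhere.

As in~\cite{afppp}, we couple two chains so that they often choose the dominant strategy together. The gain comes from following this coupling until the first time that all opponents of the selected player are known to play $0$. At that time the chains merge whatever she chooses.

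\begin{theorem}[The OR game is the slowest]\label{thm:dom}
Let $n,q\geq2$ and $\eps\in(0,1)$. The maximum $t^*$ of $\tm(\eps)$ over all games in $\mathcal D(n,q)$ and all $\beta\geq0$ exists, and the $q$-strategy OR game attains it for all sufficiently large $\beta$. For $\eps\leq1/2$, with an absolute implied constant,
$$
\frac{q^n-q}{q-1}\log\frac1\eps\ \leq\ t^*\ \leq\ \Big(1+\OO\Big(\frac1n\Big)\Big)\frac{q^n}{q-1}\log\frac1\eps\,.
$$
\end{theorem}
\begin{proof}
\underline{Upper bound}:
Dominance implies $\sigma_i(0\mid\x)\geq1/q$ for all $i$ and $\x$. Run two copies of the dynamics, using at each step the same player $i$ and the same uniform variable $\xi\in[0,1]$. Each copy picks the new strategy by inverting the distribution function of its own update law at $\xi$, in a fixed order of $\Omega_i$ that begins with $0$. We also keep a vector of marks $M_t\in\{0,1\}^n$, initially all ones. The mark of the selected player becomes $0$ if $\xi\leq1/q$, and $1$ otherwise. A player with mark $0$ plays $0$ in both copies.

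Let $\tau$ be the first step at which all players other than the selected one have mark $0$. At that step the copies agree outside the selected player and use the same update law, so they merge. Hence $d(t)\leq\PP(\tau>t)$. The law of $\tau$ depends only on $n$ and $q$.

\smallskip\noindent\underline{Lower bound}:
Let $\beta\to\infty$ in the $q$-strategy OR game. Then $\pi\to\delta_\zero$, and $P$ converges to the following rule: the selected player chooses $0$ if all the others play $0$, and chooses uniformly otherwise. Start this limit chain at $\mathbf1=(1,\dots,1)$. Before time $\tau$ the indicator vector of its nonzero strategies evolves as $M_t$ and is not $\zero$. At time $\tau$ the chain is absorbed at $\zero$. So $d(t)\geq\pi(\zero)-P^t(\mathbf1,\zero)\to\PP(\tau>t)$ for every $t$. It follows that
$$
t^*=\min\{t:\PP(\tau>t)\leq\eps\},
$$
and that this game has $d(t^*-1)>\eps$ for all large $\beta$.

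\smallskip\noindent\underline{Value of $t^*$}:
Before $\tau$, the process $|M_t|$ is a birth-and-death chain on $\{1,\dots,n\}$. From $k$ it goes up with probability $(n-k)(q-1)/(nq)$, and from $k\geq2$ it goes down with probability $k/(nq)$. From $1$ it is stopped with probability $1/n$, which we view as a move to $0$. The weights $b_k=\binom nk(q-1)^k$, $1\leq k\leq n$, satisfy detailed balance. Let $h_k$ be the mean of $\tau$ when $|M_0|=k$. By Lemma~\ref{lem:bd}(a),
$$
h_1=\frac{\sum_{l\geq1}b_l}{b_1/n}=\frac{q^n-1}{q-1},\qquad
h_k-h_{k-1}=\frac{q\sum_{l\geq k}b_l}{\binom{n-1}{k-1}(q-1)^k}\quad(2\leq k\leq n).
$$
For $2\leq k<n$ the increment is at most $2h_1/\binom{n-1}{k-1}$. For $k=n$ it equals $q\leq2^{2-n}h_1$. Since $\sum_{j=1}^{n-2}\binom{n-1}j^{-1}=\OO(1/n)$, we have $h_1\leq h_k\leq h_n\leq(1+\OO(1/n))h_1$.

Let $g(t)=\sum_{s\geq t}\PP(\tau>s)=\EE\max\{\tau-t,0\}$. By the Markov property, $h_1\PP(\tau>t)\leq g(t)\leq h_n\PP(\tau>t)$. As $g(t+1)=g(t)-\PP(\tau>t)$, the ratio $g(t+1)/g(t)$ lies between $1-1/h_1$ and $1-1/h_n$. Together with $g(0)=h_n$, this gives
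$$
\Big(1-\frac1{h_1}\Big)^t\leq\PP(\tau>t)\leq\frac{h_n}{h_1}\Big(1-\frac1{h_n}\Big)^t .
$$
Thus $(h_1-1)\log(1/\eps)\leq t^*\leq h_n\log\frac{h_n}{h_1\eps}+1$, which implies the stated bounds.
\end{proof}

\section{Symmetric two-strategy games}\label{sec:sym}
We call a game with strategies $\{0,1\}$ \emph{symmetric} if the gain $u_i(\x_{-i},1)-u_i(\x_{-i},0)$ is a function of $|\x_{-i}|$ alone, the same for all players. Summing these gains gives a potential of the form $\Phi(\x)=\varphi(|\x|)$, and every function $\varphi$ arises in this way. Let $w_k=e^{\beta\varphi(k)}$ and $Z=\sum_k\binom nkw_k$. The level $K_t=|X_t|$ is a birth-and-death chain, with
$$
\nu(k)=\binom nk\frac{w_k}Z,\qquad c_k=\frac1Z\binom{n-1}{k-1}\frac{w_{k-1}w_k}{w_{k-1}+w_k}\,.
$$
Fix any median $m$ of $\nu$, that is, a level with $\nu([0,m])\geq1/2$ and $\nu([m,n])\geq1/2$. For a level $j\neq m$, let $I_j$ be the set of edges between $m$ and $j$. Put
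$$
L=\log(1+\min\{m,n-m\}),\qquad a_k=\frac1k+\frac1{n+1-k},\qquad
R_j=\sum_{k\in I_j}\frac1{c_k},\qquad F_j=\sum_{k\in I_j}a_kc_k .
$$
The two quantities that determine the mixing time are
\begin{equation}\label{eq:TS}
T=\max\left\{\sum_{k=1}^m\frac{\nu([0,k-1])}{c_k},\ \sum_{k=m+1}^n\frac{\nu([k,n])}{c_k}\right\},\qquad
S=\min_{j\neq m}\Big(R_j+\frac L{F_j}\Big),
\end{equation}
except that we set $S=0$ when $m\in\{0,n\}$. By Lemma~\ref{lem:bd}(a), $T=\max_k\EE_k\tau_m\geq1$. We prove that $\tm=\Theta(T+S)$ with universal constants.

The meaning of $S$ is as follows. Crossing edge $k$ back and forth erases a fraction of about $a_k$ of the memory of who plays $1$, and a total of about $L$ has to be accumulated. It takes time $R_j$ to explore the edges of $I_j$, and in the long run these edges contribute at rate $F_j$.

Both proofs condition on the \emph{level path} $(K_t)_{t\geq0}$. Given this path, the profile evolves by independent moves. When the level drops, a uniformly random $1$ becomes $0$. When it rises, a uniformly random $0$ becomes $1$. When it stays, so does the profile. Let $\mu_t$ be the conditional law of $X_t$, and let $U_k$ be uniform on level $k$. The moves send $U_k$ to $U_{k\pm1}$, so $\|\mu_t-U_{K_t}\|$ is nonincreasing in $t$.

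A \emph{loop} is a finite piece of level path that begins and ends at $m$. It crosses each edge $k$ the same number $N_k$ of times in each direction. We associate with it the numbers
$$
A=\sum_{k=1}^na_kN_k,\qquad \rho=\prod_{k=1}^n\Big[\Big(1-\frac1k\Big)\Big(1-\frac1{n+1-k}\Big)\Big]^{N_k},
$$
where $0^0=1$. The effect of a loop on the profile is described by Lemma~\ref{lem:loop} in Section~\ref{sec:tech}.

\begin{theorem}[Lower bound on mixing time]\label{thm:lb}
For every symmetric two-strategy game with $n\geq2$ players and every $\beta\geq0$, we have $T\leq4\tm$ and $S\leq720\,\tm$.
\end{theorem}
\begin{proof}
From a level below $m$, the level after $\tm$ steps is at least $m$ with probability at least $1/2-1/4$, and in that event $m$ has been visited. The same argument applies from above. Hence $\PP_k(\tau_m>r\,\tm)\leq(3/4)^r$ for all $k$ and $r$, and $T\leq4\tm$.

For the second bound we may assume $1\leq m\leq n/2$, by exchanging the names of the strategies. Suppose that $S>720\,\tm$. Start from a profile $\x$ of level $m$, let $t=\tm(1/50)\leq6\tm$, and let $\zeta$ be the first time $s\geq t$ with $K_s=m$. Then $\EE\zeta\leq t+T\leq10\,\tm$. By symmetry, a chain started from $\pi$ and stopped at level $m$ has law $U_m$. Consequently
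\begin{equation}\label{eq:stopped}
\|\PP(X_\zeta\in\cdot)-U_m\|\leq1/50 .
\end{equation}

We now show that the loop $(K_0,\dots,K_\zeta)$ is likely to have small $A$. By Lemma~\ref{lem:bd}(d), $\EE N_k=c_k\EE\zeta$, and the expected number of visits to $m$ before $\zeta$ is $\nu(m)\EE\zeta$. By Lemma~\ref{lem:bd}(b), each of these visits starts an excursion that reaches $j$ with probability $1/(\nu(m)R_j)$. Thus $\PP(\tau_j<\zeta)\leq\EE\zeta/R_j$.

Let $J$ be the interval of levels formed by $m$ and all $j\neq m$ with $R_j\leq S/2$. To leave $J$, the loop must visit one of at most two levels, each with $R_j>S/2$. This has probability at most $4\,\EE\zeta/S$. By the definition of $S$, every $j\in J\setminus\{m\}$ has $F_j\leq2L/S$. So the part of $A$ that comes from the edges inside $J$ has mean at most $4L\,\EE\zeta/S$. Markov's inequality gives
$$
\PP(A>L/8)\leq(4+32)\,\EE\zeta/S<1/2 .
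$$
By Lemma~\ref{lem:loop}(c), the event $\mathcal E=\{\rho\geq(1+m)^{-1/4}\}$ has probability at least $1/2$.

Let $f(\y)=\sum_{i:x_i=1}y_i-m^2/n$. Under $U_m$ this is a centered hypergeometric variable, with variance at most $m/4$. By Lemma~\ref{lem:loop}(b), given the level path, $f(X_\zeta)$ has mean at least $\rho m/2\geq0$ and variance at most $m/4$.

\smallskip\noindent\underline{Case $m<10^4$}:
On $\mathcal E$ we have $\rho\geq1/10$, so $\EE f(X_\zeta)\geq m/40$. But $f$ takes values in an interval of length $m$, so~\eqref{eq:stopped} implies $\EE f(X_\zeta)\leq m/50$. This is a contradiction.

\smallskip\noindent\underline{Case $m\geq10^4$}:
On $\mathcal E$ the conditional mean is at least $\frac m2(1+m)^{-1/4}\geq4\sqrt m$. By Chebyshev's inequality, $\PP(f(X_\zeta)\geq2\sqrt m)\geq\frac12\cdot\frac{15}{16}$, whereas $U_m(f\geq2\sqrt m)\leq\frac1{16}$. This again contradicts~\eqref{eq:stopped}.
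\end{proof}

\begin{theorem}[Upper bound on mixing time]\label{thm:ub}
There is a universal constant $C$ such that, for every symmetric two-strategy game with $n\geq2$ players and every $\beta\geq0$, we have $\tm\leq C(T+S)$.
\end{theorem}
\begin{proof}
Since $P^t(\x,\cdot)=\EE\mu_t$ and $\pi=\sum_k\nu(k)U_k$,
\begin{equation}\label{eq:split}
\|P^t(\x,\cdot)-\pi\|\leq\|Q^t(|\x|,\cdot)-\nu\|+\EE\|\mu_t-U_{K_t}\| .
\end{equation}
By Lemma~\ref{lem:level}, the first term is at most $1/16$ once $t$ exceeds a universal multiple of $T$. If $m\in\{0,n\}$, then level $m$ is a single profile. The second term is then at most $\PP(\tau_m>t)\leq T/t$, and we are done.

Let $0<m<n$, and let $j$ attain the minimum in~\eqref{eq:TS}. By exchanging the names of the strategies we may assume $j>m$. After time $\tau_m$, cut the level path into round trips from $m$ to $j$ and back. They are i.i.d.\ loops of mean duration $R_j$. We first study $N_k$ for a single round trip and $k\in I_j$.

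On the way to $j$, each upward crossing of edge $k$ is the last one with probability $c_k^{-1}/R(k-1,j)$, by Lemma~\ref{lem:bd}(b). So the number of downward crossings on this leg is geometric on $\{0,1,\dots\}$, with mean $\alpha=c_kR(k,j)$. In the same way, the number of downward crossings on the way back is $1$ plus an independent geometric variable on $\{0,1,\dots\}$, with mean $\alpha'=c_kR(m,k-1)$. Therefore
$$
\EE N_k=1+\alpha+\alpha'=c_kR_j,\qquad \Var\,N_k=\alpha(1+\alpha)+\alpha'(1+\alpha')\leq(\EE N_k)^2 .
$$
The sum $\sum_{k\in I_j}a_kN_k$ thus has mean $b=R_jF_j$. By the triangle inequality in $L^2$, its standard deviation is at most $b$.

Let $r=64+\lceil2(L+3)/b\rceil$, and let $\zeta$ be the time at which the $r$-th round trip ends. As $L\geq\log2$,
$$
\EE\zeta\leq T+rR_j\leq T+65R_j+2(L+3)/F_j\leq T+65S .
$$
By Chebyshev's inequality, the loop from time $\tau_m$ to time $\zeta$ has $A\geq rb/2\geq L+3$ with probability at least $1-4/r\geq15/16$. In that event Lemma~\ref{lem:loop}(a), applied to each possible value of $X_{\tau_m}$, gives $\|\mu_\zeta-U_m\|\leq e^{-3}<1/16$. Since $\|\mu_t-U_{K_t}\|$ is nonincreasing, the second term of~\eqref{eq:split} is at most
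$$
\frac1{16}+\frac1{16}+\PP(\zeta>t)\leq\frac18+\frac{T+65S}t\,.
$$
Hence $d(t)\leq1/4$ once $t$ exceeds a universal multiple of $T+S$.
\end{proof}

The next example shows how to use the formula, and that $S$ can exceed $T$ by an arbitrary factor. In the \emph{balance game}, $n$ is even, and every player has utility $1$ if $|\x|=n/2$ and $0$ otherwise.

\begin{cor}\label{cor:balance}
For the balance game, uniformly in $\beta\geq0$, we have $\tm=\Theta\big((n+e^\beta\sqrt n)\log n\big)$, while $T=\OO(n\log n)$.
\end{cor}
\begin{proof}
Take $m=n/2$, and mark the quantities at $\beta=0$ with a superscript $0$. Lemma~\ref{lem:cube} and Theorem~\ref{thm:lb} give $T^0+S^0=\OO(n\log n)$. From $c_k^0=\binom{n-1}{k-1}2^{-n}$ we get $\sum_ka_kc_k^0\leq2/n$. So $S^0\geq nL/2$, and $S^0=\Theta(n\log n)$. For general $\beta$ let $z=Z/2^n=\Theta(1+e^\beta/\sqrt n)$. Then $c_k^0\leq zc_k\leq2c_k^0$ for all $k$, and $z\nu(k)=\nu^0(k)$ for $k\neq m$. Hence $T\leq T^0$ and $S=\Theta(zS^0)$. Now apply Theorems~\ref{thm:lb} and~\ref{thm:ub}.
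\end{proof}

\subsection{Technical lemmas}\label{sec:tech}
We prove the two lemmas used above. Coupling two copies at equal levels and tracking the overlap with the initial profile are devices familiar from the Curie--Weiss model~\cite{llp}. Along a fixed loop, both turn out to be governed by the same number $\rho$.

\begin{lemma}\label{lem:loop}
Let $0<m<n$. Fix a loop and a profile $\x$ of level $m$, and let $\mu$ be the law of the profile obtained from $\x$ by the random moves along the loop.
\begin{enumerate}
\item[(a)] $\|\mu-U_m\|\leq\min\{m,n-m\}\,\rho\leq e^{L-A}$.
\item[(b)] Under $\mu$, the function $f(\y)=\sum_{i:x_i=1}y_i-m^2/n$ has mean $\rho\,m(1-m/n)$ and variance at most $m/4$.
\item[(c)] If $A<L$, then $\rho\geq e^{-2A}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Identify a profile with its set of ones. Move two sets $X$ and $Y$ along the loop, with $X$ starting at $\x$ and $Y$ starting from $U_m$. Let $D=|X\setminus Y|$; initially $D\leq\min\{m,n-m\}$. At a downward crossing of edge $k$, take a bijection from $X$ to $Y$ that fixes $X\cap Y$ pointwise. Remove a uniformly random element from $X$, and its image from $Y$. Then $D$ drops by one with probability $D/k$ and is otherwise unchanged, so $\EE D$ is multiplied by $1-1/k$. At an upward crossing do the same with the complements, which have $n+1-k$ elements. At the end $Y$ has law $U_m$, and $\PP(X\neq Y)\leq\EE D\leq\min\{m,n-m\}\rho$. The second inequality follows from $1-u\leq e^{-u}$.

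(b) Let $\y$ and $\y'$ be the random profiles before and after a downward crossing of edge $k$. For $i\neq l$,
$$
\EE y_i'=\Big(1-\frac1k\Big)\EE y_i,\qquad
\EE[y_i'y_l']=\Big(1-\frac2k\Big)\EE[y_iy_l]\leq\Big(1-\frac1k\Big)^2\EE[y_iy_l].
$$
(For $k=1$ all terms of the second relation vanish.) So the crossing multiplies $\EE y_i-|\y|/n$ by $1-1/k$, and it keeps nonpositive covariances nonpositive. The same computation for the variables $1-y_i$ shows that an upward crossing multiplies $\EE y_i-|\y|/n$ by $1-1/(n+1-k)$, and also keeps covariances nonpositive. Initially all covariances are zero. So at the end $\EE y_i-m/n=\rho(1-m/n)$ whenever $x_i=1$, and the variance of $f$ is at most the sum of the variances of $m$ bits.

(c) If the loop visits $0$, then $A\geq\sum_{k=1}^m1/k\geq\log(1+m)\geq L$. If it visits $n$, then likewise $A\geq\log(1+n-m)\geq L$. So $A<L$ forces $N_1=N_n=0$. Every remaining factor of $\rho$ has the form $1-u$ with $0\leq u\leq1/2$, and then $1-u\geq e^{-2u}$.
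\end{proof}

For lazy chains, a bound like the next one is in~\cite{dlpbd,csc}. The level chain need not be lazy, so we use the return-probability argument of~\cite[Chapter 10]{lpw}, which needs only nonnegative eigenvalues.

\begin{lemma}\label{lem:level}
For every level $k$ and every $t\geq1$, $\ \|Q^{2t}(k,\cdot)-\nu\|\leq T/t+\sqrt{T/(8t)}$.
\end{lemma}
\begin{proof}
The operator $Q$ is the restriction of $P$ to functions of the level. It is therefore reversible with nonnegative eigenvalues, and $Q^s(m,m)-\nu(m)$ is nonnegative and nonincreasing in $s$. By Cauchy--Schwarz, reversibility, and Lemma~\ref{lem:bd}(c),
$$
4\|Q^t(m,\cdot)-\nu\|^2\leq\frac{Q^{2t}(m,m)}{\nu(m)}-1\leq\frac{\EE_\nu\tau_m}{2t+1}\leq\frac T{2t}\,.
$$
The strong Markov property gives $\|Q^{2t}(k,\cdot)-\nu\|\leq\PP_k(\tau_m>t)+\|Q^t(m,\cdot)-\nu\|$, and $\PP_k(\tau_m>t)\leq T/t$.
\end{proof}

\section{Conclusions and open problems}\label{sec:concl}
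We have found the leading term of the mixing time of the OR and XOR games at every noise level. We have also shown that the OR game is the exact worst case among games with dominant strategies, and we have determined the order of the mixing time of every symmetric two-strategy game.

Our formula for symmetric games holds up to constant factors, so it does not decide which of these games have cutoff. The OR and XOR games show that both answers occur, and a criterion in terms of the conductances $c_k$ would be valuable. A second problem is the case of three or more strategies. There the vector of strategy counts is no longer a birth-and-death chain, and a substitute for the median level is needed.

\begin{thebibliography}{99}
\bibitem{af} D.~Aldous and J.~A. Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002.

\bibitem{afppp} V.~Auletta, D.~Ferraioli, F.~Pasquale, P.~Penna, and G.~Persiano. Convergence to equilibrium of logit dynamics for strategic games. \emph{Algorithmica} 76, 2016. arXiv:1212.1884.

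\bibitem{afpp} V.~Auletta, D.~Ferraioli, F.~Pasquale, and G.~Persiano. Mixing time and stationary expected social welfare of logit dynamics. arXiv:1002.3474, 2010.

\bibitem{meta} V.~Auletta, D.~Ferraioli, F.~Pasquale, and G.~Persiano. Metastability of logit dynamics for coordination games. In \emph{Proc.\ SODA}, 2012. arXiv:1107.4537.

\bibitem{blume} L.~E. Blume. The statistical mechanics of strategic interaction. \emph{Games and Economic Behavior} 5:387--424, 1993.

\bibitem{csc} G.-Y. Chen and L.~Saloff-Coste. On the mixing time and spectral gap for birth and death chains. arXiv:1304.4346, 2013.

\bibitem{dgm} P.~Diaconis, R.~L. Graham, and J.~A. Morrison. Asymptotic analysis of a random walk on a hypercube with many dimensions. \emph{Random Structures and Algorithms} 1, 1990.

\bibitem{dlpcw} J.~Ding, E.~Lubetzky, and Y.~Peres. The mixing time evolution of Glauber dynamics for the mean-field Ising model. \emph{Communications in Mathematical Physics} 289, 2009. arXiv:0806.1906.

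\bibitem{dlpbd} J.~Ding, E.~Lubetzky, and Y.~Peres. Total variation cutoff in birth-and-death chains. \emph{Probability Theory and Related Fields} 146, 2010. arXiv:0801.2625.

\bibitem{jonasson} J.~Jonasson. The mixing time of mean-field Gibbs-Ornstein-Uhlenbeck processes. arXiv:2610.08103, 2026.

\bibitem{llp} D.~A. Levin, M.~J. Luczak, and Y.~Peres. Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. \emph{Probability Theory and Related Fields} 146:223--265, 2010.

\bibitem{lpw} D.~A. Levin, Y.~Peres, and E.~L. Wilmer. \emph{Markov Chains and Mixing Times}. American Mathematical Society, 2009.
\end{thebibliography}

\end{document}
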